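\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb,amsmath}
\DeclareMathOperator{\esssup}{esssup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ARL}{\mathrm{ARL}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Byzantine Quickest Change Detection from a Few Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The group-wise scheme of Bayraktar and Lai detects a change in $N$ Brownian sensors, one of which may be compromised, from three sums of their signals. We ask how well one can do with $r$ arbitrary linear combinations when $M<N/2$ sensors may be compromised, and we characterize the optimal first-order delay for all $N$, $M$ and $r$. If the combinations are fixed and $r$ divides $N$, equal groups are optimal and retain a fraction $(1-2M/r)^+$ of the information in the network. In particular, three groups cannot be improved upon with three fixed combinations, and two are useless. If the combinations follow a preset schedule, one is already enough for logarithmic delay, and for $r>2M$ and large $N$ the optimal fraction is $(1-1/r)^{2M}$. If they may depend on the data, the fraction becomes $(1-1/r)^{M}$ under a bound on the probability of an early false alarm. Under the usual constraint on the average run length (ARL), one adaptively chosen sum is as good, to first order, as all $N$ signals. The evaluation of these limits rests on an extremal property of partitions among all subspaces of a given dimension.
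\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quickest change detection is concerned with raising an alarm soon after the law of a signal changes, while keeping the ARL to false alarm above a level $\gamma$ \cite{Lorden}. If $N$ honest sensors observe Brownian motions that acquire a drift $\mu$ at the same unknown time, the optimal delay is asymptotic to $2\log\gamma/(N\mu^2)$. To achieve it, the fusion center needs a single process, the sum of the signals.

Bayraktar and Lai \cite{BL} showed that one compromised sensor ruins the CUSUM test based on this sum. One of their remedies is to split the sensors into three groups, run a CUSUM on each group sum, and stop at the second alarm. They also remarked that two natural rules based on two groups fail. Fellouris, Bayraktar and Lai \cite{FBL} allowed $M$ compromised sensors. They showed that $2M+1$ groups perform like $N/(2M+1)$ honest sensors, whereas rules that treat every sensor separately can perform like $N-2M$. Huang, Huang and Lin \cite{HHL} proved that $N-2M$ is optimal.

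These works treat the group-wise scheme as one stopping rule among others. However, it has a property that its faster competitors lack: it uses only three linear combinations of the signals, however large $N$ is. This matters when signals are mixed before they are read, as in analog combining or pooled measurements. Change detection from fixed or time-varying linear sketches has been studied for honest sensors \cite{Atia,Cao}, and averaging within groups is a standard device in Byzantine-robust learning \cite{KHJ}. We are not aware of any work on the following question. \emph{What is the smallest delay that can be guaranteed with $r$ linear combinations, and are groups the right combinations?}

More specifically, we let the weights be arbitrary real numbers, which may be fixed, follow a schedule, or adapt to the data. We say that a class of procedures has \emph{effective size} $\Lambda$ if its optimal delay is asymptotic to $2\log\gamma/(\Lambda\mu^2)$. Theorems~\ref{thm:nonad} and~\ref{thm:ad} give the effective sizes in terms of two geometric quantities $\Gamma_r$ and $\Lambda_r$, which are evaluated in Theorem~\ref{thm:geo}. The outcome is as follows.
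\begin{center}
\begin{tabular}{llll}
weights & false alarm constraint & effective size $\Lambda$ & $\lim_{N\to\infty}\Lambda/N$\\ \hline
fixed & ARL or strict & $\Gamma_r(N,2M)$ & $(1-2M/r)^+$\\
scheduled & ARL or strict & $\Lambda_r(N,2M)$ & $e_r(2M)$\\
adaptive & strict & $\Lambda_r(N-M,M)$ & $e_r(M)$\\
adaptive & ARL & $N-2M$ & $1$
\end{tabular}
\end{center}
Here the strict constraint bounds the probability of a false alarm by time $t$ by $t/(2\gamma)$, and
\begin{equation}\label{eq:e}
e_r(s)=(1-1/r)^s\quad\text{if } r>s,\qquad e_r(s)=\frac{r\,s^s}{(s+1)^{s+1}}\quad\text{if } r\le s .
\end{equation}
For $M=1$, the three-group scheme is thus first-order optimal among all procedures based on three fixed combinations. Regrouping raises its efficiency from $1/3$ to $4/9$. Regrouping also makes two sums, or one, sufficient, with efficiencies $8/27$ and $4/27$. For $r=N$ all four rows reduce to the value $N-2M$ of \cite{FBL,HHL}.

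Several of our tools are borrowed. The attacks below are a linear-algebraic form of the reverse attack of \cite{HHL}, and they use the $2M$-redundancy argument familiar from secure estimation \cite{FTD}. The change of measure over windows follows \cite{Lai}. The proof of Theorem~\ref{thm:geo}(a) uses the greedy step of matching pursuit \cite{MZ}. Our adaptive schemes use the ``stay with a winner'' rule \cite{Robbins}, and one of them resembles player elimination in multi-party computation \cite{HMP}. The main new tool is Theorem~\ref{thm:geo}(b), which compares an arbitrary subspace with a partition under random deletions of coordinates.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:Brownian} solves it for Brownian signals. Section~\ref{sec:discrete} treats discrete time, and Section~\ref{sec:num} works out a network of nine sensors.

\section{Problem Formulation}\label{sec:model}

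Fix integers $1\le M<N/2$ and $1\le r\le N$, and a drift $\mu>0$. Put $I=\mu^2/2$ and $[N]=\{1,\dots,N\}$. Sensor $i$ observes
\[
\xi^{(i)}_t=\mu(t-\tau)^++W^{(i)}_t ,
\]
where $\tau\in[0,\infty]$ is an unknown constant and $W$ is a standard $N$-dimensional Brownian motion in a filtration $(\mathcal G_t)$. An attack $\mathfrak s$ consists of a set $B\subset[N]$ with $|B|\le M$ and of continuous $\mathcal G$-adapted reports $\bar\xi^{(i)}$, $i\in B$. The other sensors report $\bar\xi^{(i)}=\xi^{(i)}$. As in \cite{FBL,HHL}, the attack may depend on $\tau$, on the procedure, and on the past of all signals.

The fusion center observes only the $r$-dimensional process
\[
Y_t=\int_0^tA_u\,d\bar\xi_u,\qquad \mathcal F_t=\sigma(Y_u;\,u\le t).
\]
Here $A_t$ is a real $r\times N$ matrix that is constant on each slot $(k\delta,(k+1)\delta]$, and $1/\delta$ is an integer of the designer's choice. We write $V_t\subset\R^N$ for the row space of $A_t$. The weights are \emph{fixed} if $A_t$ is constant, \emph{scheduled} if $A_t$ is a deterministic function of $t$, and \emph{adaptive} if the matrix of each slot is a Borel function of the path of $Y$ up to the start of that slot. A procedure consists of the weights and an $\mathcal F$-stopping time $T$. Both may depend on $\gamma$.

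We measure performance by
\[
d(T)=\sup_{\tau<\infty,\,\mathfrak s}\esssup E_{\tau,\mathfrak s}[(T-\tau)^+|\mathcal G_\tau],\qquad \ARL(T)=\inf_{\mathfrak s}E_{\infty,\mathfrak s}[T].
\]
The goal is to minimize $d(T)$ under the \emph{ARL constraint} $\ARL(T)\ge\gamma$, or under the \emph{strict constraint}
\begin{equation}\label{eq:strict}
P_{\infty,\mathfrak s}(T\le t)\le \frac{t}{2\gamma}\qquad\text{for all $t\geq0$ and all $\mathfrak s$}.
\end{equation}
Integrating over $t\in[0,2\gamma]$ shows that \eqref{eq:strict} implies the ARL constraint. A class of procedures has effective size $\Lambda>0$ if the infimum of $d(T)$ over it is asymptotic to $\log\gamma/(I\Lambda)$ as $\gamma\to\infty$, with $N,M,r,\mu$ fixed.

Two features of the model should be noted. The weights are known to the attacker. Also, they act on current increments, so that the restriction is on what is measured. Sensors that could store their signals and upload them in turn would face a different problem.

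\section{Continuous-time Brownian Motion Model}\label{sec:Brownian}

We begin by measuring how much of the signal survives in a subspace when some sensors must be avoided. We then turn this measure into lower bounds on the delay, and construct schemes that attain them.

\subsection{An Extremal Property of Groups}\label{sec:geo}

For a subspace $V\subset\R^n$, let $x(V)$ be the orthogonal projection of $\one=(1,\dots,1)$ onto $V$, and let
\[
a(V)=|x(V)|^2=\langle x(V),\one\rangle=\max_{w\in V,\ |w|\le1}\langle w,\one\rangle^2\le n .
\]
For $S\subset[n]$ let $V_S=\{w\in V: w_i=0\text{ for all } i\in S\}$. These are the combinations that the sensors in $S$ cannot influence. For $0\le s<n$ define
\[
F_{n,s}(V)=\binom ns^{-1}\sum_{|S|=s}a(V_S),
\]
\[
\Gamma_r(n,s)=\sup_{\dim V\le r}\ \min_{|S|=s}a(V_S),\qquad
\Lambda_r(n,s)=\sup_{\dim V\le r}F_{n,s}(V).
\]
If $V$ is spanned by the indicators of disjoint groups of sizes $g_1,\dots,g_r$, then $a(V_S)$ is the total size of the groups that miss $S$. In that case $F_{n,s}(V)=\sum_j\varphi_{n,s}(g_j)$, where
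\[
\varphi_{n,s}(g)=g\prod_{j=0}^{s-1}\Big(1-\frac g{n-j}\Big)^+,\qquad g\ge0 .
\]
Groups of size one show that $\Lambda_r(n,s)>0$ always, and that $\Gamma_r(n,s)>0$ when $r>s$.

\begin{thm}\label{thm:geo}
Let $1\le s<n$ and $r\ge1$.

(a) We have $(r-s)^+\lfloor n/r\rfloor\le\Gamma_r(n,s)\le n(1-s/r)^+$. In particular, equal groups are optimal when $r$ divides $n$.

(b) With $g_1,\dots,g_r$ ranging over nonnegative integers and $g$ over reals,
\begin{equation}\label{eq:geo}
\max_{g_1+\dots+g_r\le n}\ \sum_{j=1}^r\varphi_{n,s}(g_j)\ \le\ \Lambda_r(n,s)\ \le\ r\max_{0\le g\le n/r}\varphi_{n,s}(g).
\end{equation}
Both sides equal $r\varphi_{n,s}(n/r)$ if $r$ divides $n$ and $(r-s-1)n/r\ge s-1$. For any fixed $r$ and $s$, the two sides differ by $O(1/n)$ and $\Lambda_r(n,s)/n\to e_r(s)$ as $n\to\infty$.
\end{thm}

\begin{proof}
The lower bounds are given by groups. For the upper bounds, let $V$ have dimension $\rho\ge1$ and orthogonal projector $\Pi$. Write $x=\Pi\one$, $a=a(V)$ and $k_i=\Pi_{ii}$, so that
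\[
\sum_ik_i=\rho,\qquad \sum_ix_i=\sum_ix_i^2=a .
\]
If $k_i=0$, then $x_i=0$ and $V_{\{i\}}=V$. If $k_i>0$, then $V_{\{i\}}$ is the orthogonal complement in $V$ of the $i$th column of $\Pi$. That column has squared norm $k_i$ and inner product $x_i$ with $x$. Hence
\begin{equation}\label{eq:delete}
\dim V_{\{i\}}=\rho-1,\qquad a(V_{\{i\}})=a-x_i^2/k_i .
\end{equation}

(a) Some $i$ with $k_i>0$ has $x_i^2/k_i\ge a/\rho$, and then $a(V_{\{i\}})\le a(\rho-1)/\rho$. Repeat this step $\min(s,\rho)$ times, and enlarge the resulting set to size $s$ if necessary. We obtain $S$ with $a(V_S)\le a(1-s/\rho)^+\le n(1-s/r)^+$.

(b) Let $\psi_{n,s}(g)=\max_{0\le u\le g}\varphi_{n,s}(u)$. We first check that $\psi_{n,s}$ is concave. For $s=0$ it is the identity. For $s\ge1$, the function $\varphi_{n,s}$ vanishes beyond $n-s+1$. Up to that point it is a polynomial of degree $s+1$ with the simple roots $0,n-s+1,\dots,n$. By Rolle's theorem, the derivative of this polynomial has exactly one root $g^*$ in $(0,n-s+1)$, and all roots of the second derivative exceed $g^*$. Since $\varphi_{n,s}''(0)<0$, the function $\varphi_{n,s}$ is increasing and concave on $[0,g^*]$, and it is nonincreasing afterwards. So $\psi_{n,s}(g)=\varphi_{n,s}(g\wedge g^*)$ is concave and nondecreasing, and vanishes at $0$. It therefore has, at every $g\geq 0$, a supporting line $u\mapsto\alpha u+\beta$ with $\alpha,\beta\ge0$.

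We now prove by induction on $s$ that
\begin{equation}\label{eq:ind}
F_{n,s}(V)\le\rho\,\psi_{n,s}(a/\rho).
\end{equation}
For $s=0$ this is an equality. Let $s\ge1$, put $g=a/\rho$, and let $q$ be the number of $i$ with $k_i>0$. The Cauchy--Schwarz inequality, applied in two ways to $a=\sum_{i:k_i>0}x_i$, gives
\[
a^2\le \rho\sum_{i:k_i>0}\frac{x_i^2}{k_i}\qquad\text{and}\qquad a^2\le qa .
\]
In particular $q\ge a$. Together with \eqref{eq:delete}, these show that a random deletion shrinks $a$ and $\rho$ by at least the same factor:
\begin{equation}\label{eq:shrink}
\frac1n\sum_ia(V_{\{i\}})\le a\Big(1-\frac gn\Big),\qquad
\frac1n\sum_i\dim V_{\{i\}}\le \rho\Big(1-\frac gn\Big).
\end{equation}
View $V_{\{i\}}$ as a subspace of $\R^{n-1}$, and let $\alpha u+\beta$ support $\psi_{n-1,s-1}$ at $g$. By the induction hypothesis,
\[
F_{n-1,s-1}(V_{\{i\}})\le\alpha\, a(V_{\{i\}})+\beta\dim V_{\{i\}},
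\]
which is also true when $V_{\{i\}}=\{0\}$. Averaging over $i$ and using \eqref{eq:shrink}, we obtain
\[
F_{n,s}(V)=\frac1n\sum_iF_{n-1,s-1}(V_{\{i\}})\le\Big(1-\frac gn\Big)(\alpha a+\beta\rho)=\rho\Big(1-\frac gn\Big)\psi_{n-1,s-1}(g).
\]
For $0\le u\le g\le n$ we have
\[
(1-g/n)\,\varphi_{n-1,s-1}(u)\le(1-u/n)\,\varphi_{n-1,s-1}(u)=\varphi_{n,s}(u).
\]
This proves \eqref{eq:ind}. Next let $\alpha u+\beta$ support $\psi_{n,s}$ at $n/r$. If $\rho\le r$, then \eqref{eq:ind} is at most $\alpha a+\beta\rho\le\alpha n+\beta r=r\psi_{n,s}(n/r)$. This proves \eqref{eq:geo}.

The logarithmic derivative of $\varphi_{n,s}$ is at least $1/g-s/(n-s+1-g)$, which is nonnegative when $(s+1)g\le n-s+1$. For $g=n/r$ this is the condition in the statement. The maximum on the right of \eqref{eq:geo} is then attained at $n/r$, and equal groups achieve it.

Finally, fix $r$ and $s$, and let $g^\circ$ attain that maximum. Since $\varphi_{n,s}(nu)/n\to u(1-u)^s$ uniformly on $[0,1]$, we have $g^\circ/n\to\min\{1/r,1/(s+1)\}\le1/2$. The right side of \eqref{eq:geo}, divided by $n$, thus tends to $e_r(s)$. If $g^\circ=n/r$, choose integers $g_j$ within distance $1$ of $g^\circ$ with sum $n$. Otherwise $\varphi_{n,s}'(g^\circ)=0$, and we choose $g_j=\lfloor g^\circ\rfloor$. In both cases the linear term in the Taylor expansion of $\sum_j\varphi_{n,s}(g_j)$ around $g^\circ$ vanishes. Since $\varphi_{n,s}''=O(1/n)$ on $[0,2n/3]$, the gap is $O(1/n)$.
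\end{proof}

\begin{rmk}\label{rmk:one}
For $r=1$ the lower bound in \eqref{eq:geo} is always exact. If $V$ is spanned by a vector with $g$ nonzero entries, then $a(V)\le g$, and $V_S=\{0\}$ unless $S$ misses those entries.
\end{rmk}

\subsection{Impact of the Attack}\label{sec:lower}

Our attacks rest on the following observation. Let $A$ have row space $V$, let $u\in\R^N$, and let $x$ be the projection of $u$ onto $V_S$. Then $u-x$ lies in $(V_S)^\perp=\ker A+\R^S$, where $\R^S$ denotes the vectors supported on $S$. Hence
\begin{equation}\label{eq:mask}
Au=A(x+z)\qquad\text{for some } z\in\R^S .
\end{equation}
In words, the sensors in $S$ can imitate all of the drift $u$ except for $x$. We take the $z$ of least norm, which is a Borel function of $A$.

\begin{prop}\label{prop:nonad}
Under the ARL constraint, $d(T)\ge(1-o(1))\log\gamma/(I\Lambda)$, uniformly over procedures, with
\begin{enumerate}
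\item[(i)] $\Lambda=\Gamma_r(N,2M)$ for fixed weights, if $r>2M$;
\item[(ii)] $\Lambda=\Lambda_r(N,2M)$ for scheduled weights.
\end{enumerate}
For fixed weights and $r\le2M$, we have $d(T)\ge\ARL(T)$.
\end{prop}

\begin{proof}
Let $|S|=2M$, and split $S$ into two sets $B$ and $B'$ of size $M$. Put $x_t=x((V_t)_S)$. By \eqref{eq:mask},
\[
A_t\one=A_t(x_t+z_t+z'_t),\qquad z_t\in\R^B,\quad z_t'\in\R^{B'},
\]
and all these vectors are deterministic. Let $P$ be the measure under which there is no change and the sensors in $B$ add the drift $\mu z_t$ at all times. Let $P'_\tau$ be the measure under which the change occurs at $\tau$ and the sensors in $B'$ add the drift $-\mu z'_t$ after $\tau$. For $t>\tau$,
\begin{equation}\label{eq:two}
dY_t=\begin{cases}A_t(dW_t+\mu z_t\,dt)&\text{under }P,\\ A_t(dW_t+\mu z_t\,dt+\mu x_t\,dt)&\text{under }P'_\tau .\end{cases}
\end{equation}
If the weights are fixed and $r\le 2M$, Theorem~\ref{thm:geo}(a) provides an $S$ with $x_t=0$. Then $Y$ has the same law under $P$ and $P_0'$, which proves the last assertion.

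For (i) and (ii), fix $\varepsilon\in(0,1)$ and set
\begin{equation}\label{eq:ell}
\ell=\Big\lfloor\frac{(1-\varepsilon)\log\gamma}{I\Lambda}\Big\rfloor .
\end{equation}
We suppose that $d(T)\le(1-\varepsilon)\ell$ and show that $\ARL(T)<\gamma$ for large $\gamma$. Since $\varepsilon$ is arbitrary, this suffices. Define
\[
\lambda_k(S)=\frac1\ell\int_{k\ell}^{(k+1)\ell}a((V_t)_S)\,dt\le N .
\]
For every $k$, some $S$ has $\lambda_k(S)\le\Lambda$. In case (i) this is the definition of $\Gamma_r$, and in case (ii) it follows by averaging over $S$.

Take $\tau=k\ell$. By Markov's inequality, $P'_\tau(T\le\tau+\ell\,|\,\mathcal F_\tau)\ge\varepsilon$ almost surely. Under both $P$ and $P'_\tau$ the process $Y$ has independent increments, and its two laws on $[0,\tau]$ are equivalent by the Cameron--Martin theorem. So for $P$-almost every past, the increments on $[\tau,\tau+\ell]$ that lead to $T\le\tau+\ell$ form a set of $P'_\tau$-probability at least $\varepsilon$. By \eqref{eq:two}, the two laws of these increments are images, under one map, of Wiener measure and of its shift by a function of squared Cameron--Martin norm $\mu^2\ell\lambda_k(S)$. The Neyman--Pearson lemma gives
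\[
P(T\le(k+1)\ell\,|\,\mathcal F_{k\ell})\ge p(\lambda_k(S)),\qquad p(\lambda):=\Phi\big(\Phi^{-1}(\varepsilon)-\mu\sqrt{\lambda\ell}\,\big),
\]
where $\Phi$ is the standard normal distribution function. The function $p$ is decreasing, and $p(\lambda)=\gamma^{-(1-\varepsilon)\lambda/\Lambda+o(1)}$ for each fixed $\lambda>0$.

Let $J=\lfloor\gamma/(2\ell)\rfloor$. By the pigeonhole principle, a single set $S$ satisfies $\lambda_k(S)\le\Lambda$ for at least $2^{-N}J$ of the indices $k<J$. For the corresponding measure $P$, we have $P(T>J\ell)\le\exp(-2^{-N}Jp(\Lambda))$. In each later window the conditional probability of stopping is at least $p(N)$. Therefore
\[
\ARL(T)\le J\ell+\frac{\ell}{p(N)}\exp\big(-2^{-N}Jp(\Lambda)\big)\le\frac\gamma2+o(1),
\]
because $Jp(\Lambda)=\gamma^{\varepsilon+o(1)}$ while $\ell/p(N)$ grows polynomially in $\gamma$.
\end{proof}

These attacks only add deterministic drifts, so they are also available in the more restrictive attack model of \cite{BL}. Against adaptive weights the attacker has to follow the current matrix.

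\begin{prop}\label{prop:ad}
For adaptive weights, $d(T)\ge(1-o(1))\log\gamma/(I\Lambda)$, uniformly over procedures, with
\begin{enumerate}
\item[(i)] $\Lambda=N-2M$ under the ARL constraint;
\item[(ii)] $\Lambda=\Lambda_r(N-M,M)$ under the strict constraint.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Any procedure can be simulated from $\bar\xi$, that is, with fixed weights and $r=N$. Apply Proposition~\ref{prop:nonad}(i) with $\Gamma_N(N,2M)=N-2M$. This is the Brownian form of the bound of \cite{HHL}.

(ii) Define $\ell$ by \eqref{eq:ell}, and suppose again that $d(T)\le(1-\varepsilon)\ell$. Fix $U\subset[N]$ with $|U|=N-M$, and let $u$ be its indicator vector. Let $Q$ be the measure under which the change occurs at $0$ and the sensors outside $U$ remove their drift. Then $dY_t=A_t(dW_t+\mu u\,dt)$ and $Q(T\le\ell)\ge\varepsilon$.

For $B\subset U$ with $|B|=M$, let $x_t^B$ be the projection of $u$ onto $(V_t)_B$. Let $V_t'\subset\R^U$ consist of the restrictions to $U$ of the vectors in $V_t$. Restriction preserves the inner product with $u$ and does not increase the norm, so $|x^B_t|^2\le a((V'_t)_B)$. The average of $|x_t^B|^2$ over $B$ is thus at most $\Lambda$, and on every path
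\begin{equation}\label{eq:minB}
\min_B\int_0^\ell|x_t^B|^2\,dt\le\Lambda\ell .
\end{equation}
The process $x^B$ is predictable and $|x^B_t|^2\le N$. Define $Q^B$ on $\mathcal G_\ell$ by the density
\[
R_B=\exp\Big(-\mu\int_0^\ell x_t^B\cdot dW_t-I\int_0^\ell|x^B_t|^2dt\Big).
\]
By Girsanov's theorem, $\widetilde W=W+\mu\int x^B\,dt$ is a Brownian motion under $Q^B$. By \eqref{eq:mask},
\[
dY_t=A_t\big(d\widetilde W_t+\mu(u-x^B_t)\,dt\big)=A_t\big(d\widetilde W_t+\mu z_t^B\,dt\big),\qquad z_t^B\in\R^B .
\]
Here $A_t$ and $z_t^B$ are functions of $Y$ up to the start of the current slot, so this equation determines $Y$ from $\widetilde W$ slot by slot. Consequently $Y$ has under $Q^B$ the law that it has when there is no change and the sensors in $B$ add the drift $\mu z^B_t$. By \eqref{eq:strict}, $Q^B(T\le\ell)\le\ell/(2\gamma)$.

Let $\mathcal E$ be the event that $T\le\ell$ and that $|\mu\int_0^\ell x^B_t\cdot dW_t|\le\ell^{2/3}$ for all $B$. Chebyshev's inequality gives $Q(\mathcal E)\ge\varepsilon-2^N\mu^2N\ell^{-1/3}$. On $\mathcal E$ we have $\sum_BR_B\ge\exp(-\ell^{2/3}-I\Lambda\ell)$ by \eqref{eq:minB}. Hence
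\[
2^N\frac{\ell}{2\gamma}\ge\sum_BQ^B(\mathcal E)\ge(\varepsilon-o(1))\,e^{-\ell^{2/3}-I\Lambda\ell}=\gamma^{-1+\varepsilon+o(1)},
\]
which is false for large $\gamma$.
\end{proof}

\subsection{Fixed and Scheduled Schemes}\label{sec:nonad}

All our schemes take $\delta=1$ and cut time into blocks of length $L$, a multiple of $N!$. In each block they perform one test, which is built as follows.

Let $U\subset[N]$, $0\le s<|U|$ and $0<\lambda<\Lambda_r(|U|,s)$. Choose $V\subset\R^U$ with $\dim V\le r$ and $\lambda':=F_{|U|,s}(V)>\lambda$. During the block, let $V_t$ cycle through the images of $V$ under all permutations of $U$, spending one unit of time on each. For $S\subset U$ with $|S|=s$, put
\[
Z_S=\int_{\text{block}}x((V_t)_S)\cdot d\bar\xi_t,\qquad v_S=\int_{\text{block}}a((V_t)_S)\,dt .
\]
By symmetry, $v_S=\lambda'L$ for every $S$. For fixed weights we instead take $\lambda<\Gamma_r(|U|,s)$ and a constant $V$ with $\lambda':=\min_Sa(V_S)>\lambda$, so that $v_S\ge\lambda'L$.

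The statistic $Z_S$ can be computed from $Y$, since its integrand lies in $V_t$. It involves only the sensors in $U\setminus S$. We say that $S$ \emph{fires} if $Z_S\ge\theta\mu v_S$, where $\theta=\sqrt{\lambda/\lambda'}<1$.

Suppose that the sensors in $U\setminus S$ are honest. Given $\mathcal G$ at the start of the block, $Z_S$ is normal with variance $v_S$. Its mean is $0$ if there is no change, and $\mu v_S$ if the block starts at or after $\tau$. In these two cases, respectively, the conditional probabilities satisfy
\begin{equation}\label{eq:fire}
P(S\text{ fires})\le e^{-I\lambda L},\qquad P(S\text{ does not fire})\le e^{-(1-\theta)^2I\lambda L}.
\end{equation}

A test declares a block positive or negative. We use the following two terms for a given compromised set $B$. The probabilities are conditional on $\mathcal G$ at the start of the block, and the bounds are uniform over attacks on $B$.
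\begin{itemize}
\item A test is \emph{safe} if, without a change, it is positive with probability at most $2^Ne^{-I\lambda L}$.
\item A test is \emph{responsive} if, in a block that starts at or after $\tau$, it is negative with probability $o(1)$ as $L\to\infty$.
\end{itemize}

Put $K=2^N$ and fix an integer $m\ge1$. A \emph{search} over a cyclic list of at most $K$ tests repeats the current test after a positive block, and moves to the next test after a negative one. It \emph{signals} as soon as at least $m$ of its last $m+K$ blocks are positive (counting all its blocks, if there are fewer). Let $L$ be the least multiple of $N!$ with
\begin{equation}\label{eq:L}
2^{m+K}\big(2^Ne^{-I\lambda L}\big)^m\le\frac1{4\gamma},\qquad\text{so that}\qquad L\sim\frac{\log\gamma}{mI\lambda}.
\end{equation}

\begin{lem}\label{lem:search}
(i) If every test on the list is safe and there is no change, then the search signals within time $t$ of its start with conditional probability at most $t/(4\gamma)$.

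(ii) If some test on the list is responsive, then from any block boundary at or after $\tau$, and from any state, the search signals within $m+K$ blocks with conditional probability $1-o(1)$.
\end{lem}

\begin{proof}
(i) By successive conditioning, $m$ specified blocks are all positive with probability at most $(2^Ne^{-I\lambda L})^m$. At most $t$ blocks end within time $t$, and a signal at the end of one of them requires one of at most $2^{m+K}$ such events. Now use \eqref{eq:L}.

(ii) With probability $1-o(1)$, the responsive test is not negative in any of the next $m+K$ blocks. The search then never moves past that test, so fewer than $K$ of these blocks are negative.
\end{proof}

Each of our schemes will stop within $m+K+1$ blocks, from any block boundary at or after $\tau$, with conditional probability $1-o(1)$. The first such boundary comes within time $L$ of $\tau$, so a comparison with a geometric variable gives
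\begin{equation}\label{eq:delay}
d(T)\le L+\frac{(m+K+1)L}{1-o(1)}\sim\frac{m+K+2}{m}\cdot\frac{\log\gamma}{I\lambda}.
\end{equation}

\begin{thm}\label{thm:nonad}
Under either false alarm constraint, scheduled weights have effective size $\Lambda_r(N,2M)$, and fixed weights have effective size $\Gamma_r(N,2M)$ if $r>2M$. If $r\le2M$, the optimal delay for fixed weights under the ARL constraint is exactly $\gamma$.
\end{thm}

\begin{proof}
The lower bounds are in Proposition~\ref{prop:nonad}, and $T\equiv\gamma$ attains the last one. For the upper bounds, take $U=[N]$, $s=2M$, and any $\lambda>0$ below the claimed effective size. Let $\mathsf T$ be the test that is positive when there is a set $C$ of size $M$ such that every $S\supset C$ of size $2M$ fires.

Let $B$ be the compromised set. If $\mathsf T$ is positive, then some $S\supset B$ fires, because $|B\cup C|\le2M$. So $\mathsf T$ is safe, by \eqref{eq:fire} and a union bound. Taking $C\supset B$ shows in the same way that $\mathsf T$ is responsive.

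Stop when the search over the one-element list $\{\mathsf T\}$ signals. The weights do not depend on the data, and Lemma~\ref{lem:search} yields \eqref{eq:strict} and \eqref{eq:delay}. It remains to let $m\to\infty$ and to let $\lambda$ increase to the claimed value.
\end{proof}

\begin{rmk}
For $M=1$ and $N$ divisible by $3$, we have $\Gamma_3(N,2)=N/3$. This is the performance of the group-wise scheme of \cite{BL}, as computed in \cite{FBL}. So that scheme is first-order optimal among all procedures that use three fixed linear combinations. The failure of two groups noted in \cite{BL} extends to every rule based on two fixed combinations, but it disappears once the groups are allowed to rotate.
\end{rmk}

\subsection{Adaptive Schemes}\label{sec:ad}

A schedule has to guard against two unknown sets at once: one that may hide a real change and one that may forge a false one. An adaptive scheme can search for the first set after the change and leave it out of the sums. Under the ARL constraint it can also search for the second set before the change.

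\begin{thm}\label{thm:ad}
Adaptive weights have effective size $\Lambda_r(N-M,M)$ under the strict constraint. Under the ARL constraint they have effective size $N-2M$ for every $r\ge1$.
\end{thm}

\begin{proof}
The lower bounds are in Proposition~\ref{prop:ad}. As before, it suffices to construct, for every $m$ and every $\lambda>0$ below the claimed value, a procedure that satisfies the constraint and \eqref{eq:delay} for large $\gamma$. Let $B$ be the compromised set.

\emph{Strict constraint.} For each $C\subset[N]$ of size $M$, take $U=[N]\setminus C$ and $s=M$. Let $\mathsf T_C$ be positive when every $S\subset U$ of size $M$ fires. One of these sets contains $B\cap U$, so every $\mathsf T_C$ is safe by \eqref{eq:fire}. If $C\supset B$, then all sensors in $U$ are honest and $\mathsf T_C$ is responsive. Stop when the search over the tests $\mathsf T_C$ signals. Lemma~\ref{lem:search} yields \eqref{eq:strict} and \eqref{eq:delay}.

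\emph{ARL constraint.} We use a single combination. For disjoint sets $C,D$ of size $M$, take $U=[N]\setminus(C\cup D)$ and $s=0$, and let $V$ be spanned by the indicator of $U$. Thus $\lambda'=N-2M$. Let $\mathsf T_{C,D}$ be positive when $\emptyset$ fires. If $D\supset B$, this test is safe for every $C$. Whatever $D$ is, some $C$ contains $B\setminus D$, and $\mathsf T_{C,D}$ is then responsive. Let also $\mathsf T$ be the scheduled test from the proof of Theorem~\ref{thm:nonad}, built with $r=1$, with some $\lambda_0\in(0,\Lambda_1(N,2M))$ in place of $\lambda$, and with the present block length $L$.

The scheme keeps a set $D$ of \emph{suspects}, which runs cyclically through all sets of size $M$. For the current $D$, it starts a new search over the tests $\mathsf T_{C,D}$. When that search signals, it applies $\mathsf T$ to the next block as a confirmation. If the confirmation is positive, it stops. Otherwise it passes to the next $D$.

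Consider a block boundary at or after $\tau$. If the next block is a confirmation, it is positive with probability $1-o(1)$. If it is not, then by Lemma~\ref{lem:search}(ii) the current search signals within $m+K$ blocks, and the confirmation that follows is positive, with probability $1-o(1)$. Hence \eqref{eq:delay} holds.

Now suppose that there is no change. Fewer than $K$ confirmations take place before the first search with $D\supset B$. The probability that one of them is positive is at most $\eta:=K2^Ne^{-I\lambda_0L}$, which tends to $0$. Once that search has started, the scheme cannot stop until it signals. By Lemma~\ref{lem:search}(i),
\begin{equation}\label{eq:early}
P_{\infty,\mathfrak s}(T\le t)\le\eta+\frac t{4\gamma}\qquad\text{for all $t$ and $\mathfrak s$}.
\end{equation}
Integrating over $[0,4\gamma]$ gives $\ARL(T)\ge2\gamma-4\eta\gamma$, which is at least $\gamma$ for large $\gamma$.
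\end{proof}

\begin{rmk}
With all $N$ signals available, the two false alarm constraints lead to the same first-order delay. With a few adaptive sums they do not, since $e_r(M)<1$. The term $\eta$ in \eqref{eq:early} is the risk taken while the suspects are still wrong. It is polynomially small in $\gamma$, and Proposition~\ref{prop:ad}(ii) shows that it cannot be removed when $N$ is large.
\end{rmk}

\section{Discrete-time Model}\label{sec:discrete}

Now let the honest observations be independent, with density $f_0$ up to an integer time $\tau$ and density $f_1$ afterwards. Assume that $I:=D(f_1\|f_0)\in(0,\infty)$. At each integer time an honest sensor contributes its log-likelihood ratio, a compromised sensor contributes an arbitrary real number, and the fusion center sees $r$ linear combinations of the contributions. Let $\Gamma^\circ_r$ and $\Lambda_r^\circ$ be defined like $\Gamma_r$ and $\Lambda_r$, with $V$ restricted to spans of indicators of disjoint groups.

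\begin{thm}\label{thm:disc}
(a) If $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$, the effective sizes are those given in Theorems~\ref{thm:nonad} and~\ref{thm:ad}.

(b) For general $f_0$ and $f_1$, sums over disjoint groups achieve the delay $(1+o(1))\log\gamma/(I\Lambda)$, where $\Lambda$ is given by Theorems~\ref{thm:nonad} and~\ref{thm:ad} with $\Gamma_r^\circ,\Lambda_r^\circ$ in place of $\Gamma_r,\Lambda_r$.
\end{thm}

\begin{proof}
(a) The log-likelihood ratio is an affine function of the observation, so this is the Brownian model sampled at integer times. Our schemes use only such samples. When $\delta=1$, the proofs of the lower bounds use only integer change times, and attacks that add a constant drift on each unit slot. These attacks are available in discrete time.

(b) For groups, $x((V_t)_S)$ is the indicator of the union of the groups that miss $S$. So if $U\setminus S$ is honest, $Z_S$ is a sum of $v_S$ independent log-likelihood ratios. Let $S$ fire when $Z_S\ge(\lambda/\lambda')Iv_S$. Without a change, $e^{Z_S}$ has mean at most $1$, and Markov's inequality gives the first bound in \eqref{eq:fire}. After the change, $S$ fails to fire with probability $o(1)$ by the law of large numbers. Nothing else about the observations was used in Sections~\ref{sec:nonad} and~\ref{sec:ad}.
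\end{proof}

By Theorem~\ref{thm:geo}, the efficiencies in the last column of the table in Section~\ref{sec:intro} are therefore achievable for every pair of densities. We have proved their optimality only in the Gaussian case.

\section{Numerical Examples}\label{sec:num}

We take $N=9$ and $M=1$, as in the simulations of \cite{BL}. The effective sizes below follow from Theorem~\ref{thm:geo}, Remark~\ref{rmk:one} and the example after the table, with $\varphi_{9,2}(g)=g(9-g)(8-g)/72$ and $\varphi_{8,1}(g)=g(8-g)/8$. A dash means that the delay is linear in $\gamma$.
\begin{center}
\begin{tabular}{c|cccc}
$r$ & fixed & scheduled & adaptive, strict & adaptive, ARL\\ \hline
$1$ & -- & $1.25$ & $2$ & $7$\\
$2$ & -- & in $[2.50,\,2.51]$ & $4$ & $7$\\
$3$ & $3$ & in $[3.75,\,3.77]$ & $16/3$ & $7$
\end{tabular}
\end{center}
The two intervals are the bounds \eqref{eq:geo}, which do not meet in these cases.

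The schedule need not run through all permutations. Identify the sensors with the points of the affine plane over $\mathbb F_3$, and use its four parallel classes in turn as the groupings. Any two sensors share a group in exactly one class. The average of $a((V_t)_S)$ is thus $(6+3+3+3)/4=3.75$ for every pair $S$. Cycling through four groupings therefore lowers the first-order delay of the three-group scheme by one fifth, with the same number of sums.

Finally, the small gap between groups and general weights in \eqref{eq:geo} can be real. For $\Lambda_3(8,1)$ the best groups have sizes $3,3,2$ and give $21/4$. Consider instead the span of $\one$, $(\cos(\pi i/4))_{i\le8}$ and $(\sin(\pi i/4))_{i\le8}$. It has $x=\one$ and $k_i=3/8$ for all $i$, so \eqref{eq:delete} gives $a(V_{\{i\}})=8-8/3=16/3$. This equals the upper bound in \eqref{eq:geo}.

\end{document}
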